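\documentclass[pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\begin{document}

\title{Exact speed limit for noise-driven oscillations in a stochastic model of neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find how fast global oscillations can be in the rate equations of the stochastic cellular automata model of Goltsev \emph{et al.} We assume Poisson or mixed Poisson input degrees, positive thresholds, synaptic efficacies of equal magnitude, and no delays. Let $R=\omega^2/(\nu_e\nu_i)$, where $\omega$ is the angular frequency and $\nu_e,\nu_i$ are the rates of the two populations. If inhibitory neurons are at least as noisy as excitatory ones, every periodic solution has $R<1+\kappa$, where $\kappa$ is an explicit function of the nonzero excitatory noise level alone. At equal noise levels, stable limit cycles come arbitrarily close to this bound. Under the same ordering of the noise levels, the mean excitatory activity is $O(R^{-1/2}e^{-R})$, and even optimally tuned noise gives only $R\sim\ln c$ on a classical random graph of mean degree $c$. For fixed nonzero noise levels in the opposite order, the largest $R$ on this graph grows as $\sqrt c$.
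\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

Brain rhythms are classified by their frequencies, so a model of these rhythms should tell which frequencies it can produce. A network may oscillate much faster than its neurons fire. In networks of integrate-and-fire neurons such rhythms come with sparse, irregular firing, and their frequency at onset follows from a linear stability analysis \cite{bh99,bw03}. Strong coupling also shortens collective time scales. This happens in balanced networks of binary neurons \cite{vs98}, and in balanced networks of quadratic integrate-and-fire neurons the frequency grows as the fourth root of the input degree \cite{dt18,ds22}.

Goltsev, de Abreu, Dorogovtsev, and Mendes \cite{gadm} introduced a model in which global oscillations are driven by spontaneous activation of neurons. Solving its rate equations numerically, they found frequencies a few times below the response rate of a neuron, and an oscillatory region that widens with the mean degree $c$. Later work described the bifurcations in a related model \cite{llmg} and measured frequencies on scale-free networks \cite{hgm}. These studies concern particular parameter values. They leave open whether more connections, or better tuning, can make the rhythm arbitrarily fast. Yorke's theorem \cite{yorke,bfm} bounds the frequency of every periodic solution by the Lipschitz constant of the equations, but here this constant diverges with $c$. Sharper bounds for a given system can be computed with auxiliary functions \cite{pg25}. We know of no earlier bound for this model that is uniform in the connectivity.

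Here we obtain the best possible such bound. We work with the rate equations of Ref.~\cite{gadm}, with positive thresholds, efficacies of equal magnitude, and no delays. Let $F_e,F_i$ be the noise levels and $\nu_e,\nu_i$ the rates of excitatory and inhibitory neurons. We prove that for $0<F_e\le F_i$ every periodic solution has period
\begin{equation}
T>\frac{2\pi}{\sqrt{(1+\kappa)\nu_e\nu_i}},\qquad
\kappa=\max_{z>0}\frac{z\phi(z)}{2\,[F_e/(1-F_e)+H(z)]},
\label{main}
\end{equation}
where $\phi$ is the standard Gaussian density and $H(z)=\int_z^\infty\phi$. The bound involves neither the mean degree, nor the threshold, nor the fraction of inhibitory neurons, and it holds at any amplitude. For every $F_e=F_i>0$, which is the case solved numerically in Ref.~\cite{gadm}, we construct stable limit cycles that approach it.

We also show that, for $F_e\le F_i$, the mean excitatory activity must fall off as a Gaussian function of the frequency. As a result, the highest frequency on a classical random graph, in units of $\sqrt{\nu_e\nu_i}$, grows only as $\sqrt{\ln c}$ when the noise is tuned as well. The ordering of the noise levels is essential: for fixed $0<F_i<F_e$ the highest frequency grows as $c^{1/4}$.

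\section{Model}
\label{model}

We recall the model of Ref.~\cite{gadm}. Excitatory and inhibitory neurons, $a=e,i$, make up fractions $g_a>0$ of a directed random network, with $g_e+g_i=1$. A neuron is activated by noise at rate $f_a$ and is switched off spontaneously at rate $\mu_{2a}$. At rate $\mu_{1a}>0$ it responds to its $k$ active excitatory and $l$ active inhibitory inputs, becoming active if $k-l\ge\Omega$ and inactive otherwise. The threshold is positive, so we may take it to be an integer $\Omega\ge1$. Put
\[
\nu_a=f_a+\mu_{1a}+\mu_{2a},\qquad F_a=\frac{f_a}{f_a+\mu_{1a}},\qquad Q_a=\frac{\mu_{2a}}{\nu_a}.
\]
The parameters $\nu_a>0$ and $F_a,Q_a\in[0,1)$ can be chosen independently. The rate equations for the activities $\rho_a\in[0,1]$ are
\begin{equation}
\dot\rho_a/\nu_a=F_a(1-Q_a)-\rho_a+(1-F_a)(1-Q_a)\Psi(\rho_e,\rho_i).
\label{rate}
\end{equation}
On a classical random graph of mean degree $c>0$,
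\begin{equation}
\Psi=\psi_\Omega(g_ec\rho_e,\,g_ic\rho_i),\qquad
\psi_\Omega(\lambda_e,\lambda_i)=\Pr(k-l\ge\Omega),
\label{psi}
\end{equation}
where $k$ and $l$ are independent Poisson variables with means $\lambda_e$ and $\lambda_i$. Unless a classical random graph is specified, we also allow $\Psi$ to be the average of Eq.~(\ref{psi}) over any distribution of $(c,\Omega)$ with a finite mean of $c$. This includes heterogeneous thresholds and mixed Poisson input degrees with power-law tails.

All our results concern Eq.~(\ref{rate}). A periodic solution is always nonconstant, $T$ is its least period, and a bar denotes a time average. We measure its speed by
\[
R=\frac{\omega^2}{\nu_e\nu_i},\qquad \omega=\frac{2\pi}{T}.
\]
The letter $C$ stands for positive constants which may differ between formulas, and $\asymp$ means equality up to bounded factors.

Let us bring the two equations to a common form. Define $\tau_a=1/\nu_a$, $\eta_a=F_a/(1-F_a)$, $B_a=(1-F_a)(1-Q_a)$, and
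\[
x=\rho_e/B_e,\qquad y=\rho_i/B_i-\eta_i+\eta_e .
\]
Then
\begin{equation}
\tau_e\dot x=S-x,\qquad \tau_i\dot y=S-y,\qquad
S(x,y)=\eta_e+\Psi\bigl(B_ex,\,B_i(y+\eta_i-\eta_e)\bigr).
\label{xy}
\end{equation}
The function $S$ is continuously differentiable, and $\partial_yS\le0$.

A periodic solution traces a simple closed curve $\Gamma$, which bounds a closed region $D$. On $\Gamma$, both $x$ and $y$ are exponentially weighted averages of past values of $S$. Also, $\Psi$ cannot vanish identically on $\Gamma$, since the solution would then be constant. Hence
\begin{equation}
\eta_e<x,\,y\le\eta_e+1
\label{box}
\end{equation}
on $\Gamma$, and therefore in $D$. In particular, $x$, $y$, and $S$ are positive in $D$.

\section{Basic inequality for the period}
\label{basic}

The operator $\mathcal E=x\partial_x+y\partial_y$ describes a proportional increase of $x$ and $y$. A one-sided bound on this single derivative controls the period, however steep $S$ is in other directions. Suppose that, for some $K,\delta\ge0$,
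\begin{equation}
-\mathcal ES\le K(S+\delta)\quad\text{in }D.
\label{hyp}
\end{equation}
We show in this section that
\begin{equation}
\tau_e<\tau_i\qquad\text{and}\qquad
R<(1+K)(1+\epsilon),\quad \epsilon=\frac{4\delta\,y_{\max}}{y_{\min}^2},
\label{key}
\end{equation}
where the extrema of $y$ are taken on $\Gamma$. All time integrals are over one period.

Equations (\ref{xy}) give
\[
\oint S\,dx=\tau_e\int\dot x^2dt>0,\qquad
(\tau_i-\tau_e)\oint x\,dy=\int(x-y)^2dt>0 .
\]
By Green's theorem and $\partial_yS\le0$, the first relation forces $\Gamma$ to run counterclockwise. The second then gives $\tau_e<\tau_i$.

Introduce $u=(\tau_iy-\tau_ex)/(\tau_i-\tau_e)$. Along a solution, $\dot u=(x-y)/(\tau_i-\tau_e)$, and
\begin{equation}
x=u+\tau_i\dot u,\qquad y=u+\tau_e\dot u,\qquad
S=u+(\tau_e+\tau_i)\dot u+\tau_e\tau_i\ddot u .
\label{second}
\end{equation}
At an extremum of $u(t)$ we have $u=y$. Thus $y_{\min}\le u\le y_{\max}$ on $\Gamma$, and $u>0$ in $D$ because $u$ is linear in $x,y$. We may therefore use the coordinates
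\[
\ell=\ln u,\qquad r=\frac{x-y}{(\tau_i-\tau_e)u}.
\]
In these coordinates $\mathcal E=\partial_\ell$, and $r=\dot\ell$ on $\Gamma$. Since $\oint r\,d\ell=\int r^2dt>0$, the curve runs clockwise in the $(\ell,r)$ plane and encloses the area $A=\int r^2dt$.

Let $P(r)=(1+\tau_er)(1+\tau_ir)=xy/u^2$, which is positive in $D$. By Eq.~(\ref{second}), $S=u(P+\tau_e\tau_i\dot r)$ on $\Gamma$. By Eq.~(\ref{hyp}), the function
\[
W=\ln\frac{S+\delta}{uP+\delta}
\]
satisfies $-\partial_\ell W\le1+K$ in $D$. Green's theorem, $\oint W\,dr=-\iint\partial_\ell W\,d\ell\,dr$, yields
\begin{equation}
\int\dot r\,\ln(1+X_0)\,dt\le(1+K)A,\qquad
X_0=\frac{\tau_e\tau_i\dot r}{P+\delta/u}>-1 .
\label{green}
\end{equation}

Let us bound the left-hand side from below. Put $\tau=(\tau_e+\tau_i)/2$ and $p=1+\tau r=(x+y)/(2u)>0$. On $\Gamma$ we have $P\le p^2$ and $\delta/u=4\delta up^2/(x+y)^2\le\epsilon p^2$. Therefore
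\[
X=\frac{\vartheta\dot r}{p^2},\qquad \vartheta=\frac{\tau_e\tau_i}{1+\epsilon},
\]
lies between $0$ and $X_0$. The logarithmic mean of $1$ and $1+X$ is smaller than their arithmetic mean, that is, $|\ln(1+X)|>|X|/(1+X/2)$ for $X\ne0$. Hence
\begin{equation}
(1+K)A>\vartheta\int\frac{\dot r^2}{p^2(1+X/2)}\,dt .
\label{logmean}
\end{equation}

Now change the time variable by $ds=(1+X/2)\,dt$. For any continuous $g$,
\[
\int g(r)X\,dt=\vartheta\oint \frac{g(r)\,dr}{(1+\tau r)^2}=0 .
\]
So the period in $s$ is still $T$, the mean of $p$ is still $1$, and $\int r^2ds=A$. The right-hand side of Eq.~(\ref{logmean}) becomes $\vartheta\tau^{-2}\int(p'/p)^2ds$, where $p'=dp/ds$.

Every positive, continuously differentiable function $p$ with period $2\pi/\omega$ and mean $1$ obeys
\begin{equation}
\int(p'/p)^2ds\ge\omega^2\int(p-1)^2ds .
\label{schwarz}
\end{equation}
This is the known inequality for the average Schwarzian derivative of a circle diffeomorphism \cite{schwartz,bfp}. For completeness we give an elementary proof, in the spirit of Ref.~\cite{bfp}. Rescale to $\omega=1$, let $p_\pm$ be the extreme values of $p$, and put $w=(p_+-p)(p-p_-)$. Since $p$ sweeps its range at least twice,
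\begin{gather*}
\int\bigl[(p'/p)^2+w\bigr]ds\ge2\int\frac{\sqrt w\,|p'|}{p}\,ds
\ge4\int_{p_-}^{p_+}\frac{\sqrt w}{p}\,dp=2\pi\bigl(\sqrt{p_+}-\sqrt{p_-}\bigr)^2,\\
\int\bigl[(p-1)^2+w\bigr]ds=2\pi(p_+-1)(1-p_-).
\end{gather*}
The difference of the right-hand sides is $2\pi(1-\sqrt{p_+p_-})^2\ge0$, which proves Eq.~(\ref{schwarz}).

Equations (\ref{logmean}) and (\ref{schwarz}) give $(1+K)A>\vartheta\omega^2A$. This is Eq.~(\ref{key}).

\section{Response to Poisson input}
\label{response}

Next we find the constant $K$. On functions of the Poisson means, write $\mathcal E=\lambda_e\partial_{\lambda_e}+\lambda_i\partial_{\lambda_i}$. With $\pi_n=\Pr(k-l=n)$,
\begin{equation}
-\mathcal E\psi_\Omega=\lambda_i\pi_\Omega-\lambda_e\pi_{\Omega-1}\le\lambda_i\psi_\Omega .
\label{crude}
\end{equation}
The two terms can be large, but they nearly cancel. We claim that, for all $\lambda_e,\lambda_i>0$ and $\Omega\ge1$,
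\begin{equation}
\psi_\Omega=H(z)\quad\Longrightarrow\quad
-\mathcal E\psi_\Omega\le\tfrac12\max(z,0)\,\phi(z).
\label{gauss}
\end{equation}
This inequality is exact at finite $\lambda_e,\lambda_i$; no Gaussian approximation is made.

We use two standard properties of the modified Bessel functions, valid for $n\ge1$ and $\theta>0$. Poisson's integral representation gives
\[
\sqrt{2\pi\theta}\,e^{-\theta}I_n(\theta)
=\frac1{\Gamma(n+\frac12)}\int_0^{2\theta}e^{-v}\Bigl[v\Bigl(1-\frac v{2\theta}\Bigr)\Bigr]^{n-1/2}dv ,
\]
so this quantity increases with $\theta$ and is less than $1$. The ratio $I_n/I_{n-1}$ is the mean of $s\in(-1,1)$ under the weight $(1-s^2)^{n-3/2}e^{\theta s}$, so it also increases with $\theta$ and is less than $1$.

Let $h(t)=\psi_\Omega(t\lambda_e,t\lambda_i)$, so that $h'(1)=\mathcal E\psi_\Omega$. Put $\zeta=\sqrt{\lambda_e/\lambda_i}$ and $\theta=2t\sqrt{\lambda_e\lambda_i}$. At the scaled means, $\pi_n=e^{-(\lambda_e+\lambda_i)t}\zeta^nI_n(\theta)$, whence
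\[
-h'(t)=\lambda_i\zeta^\Omega e^{-(\lambda_e+\lambda_i)t}\bigl[I_\Omega(\theta)-\zeta I_{\Omega-1}(\theta)\bigr].
\]
If $\zeta\ge1$, this is negative and Eq.~(\ref{gauss}) holds.

If $\zeta<1$, we compare $h$ with the decreasing functions $h_b(t)=H(b\sqrt t)$, $b>0$. Both $h$ and $h_b$ tend to zero as $t\to\infty$. With $b_0=\sqrt{2\lambda_i}\,(1-\zeta)$,
\begin{equation}
\frac{h'(t)}{h_b'(t)}=\frac{b_0}{b}\,\zeta^{\Omega-1/2}\,e^{(b^2-b_0^2)t/2}
\Bigl[\sqrt{2\pi\theta}\,e^{-\theta}I_\Omega\Bigr]\,
\frac{1-\zeta I_{\Omega-1}/I_\Omega}{1-\zeta}.
\label{ratio}
\end{equation}
For $b=b_0$ this ratio is less than $1$. Then $h-h_{b_0}$ increases to zero, so $H(z)=h(1)<H(b_0)$, that is, $z>b_0$.

Now take $b=z$. The ratio (\ref{ratio}) then increases with $t$ wherever it is positive. If it exceeded $1$ at $t=1$, the function $h-h_z$ would be strictly decreasing on $[1,\infty)$. This is impossible, because it vanishes at both ends. Hence $-h'(1)\le-h_z'(1)=z\phi(z)/2$, and Eq.~(\ref{gauss}) is proved.

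It follows that, for every $\eta>0$,
\begin{equation}
-\mathcal E\psi_\Omega\le\kappa(\eta)(\eta+\psi_\Omega),\qquad
\kappa(\eta)=\max_{z>0}\frac{z\phi(z)}{2[\eta+H(z)]}.
\label{linear}
\end{equation}
Setting the derivative in $z$ to zero gives the parametric form
\begin{equation}
\kappa=\frac{z^2-1}{2},\qquad \eta=\frac{z\phi(z)}{z^2-1}-H(z),\qquad z>1 .
\label{param}
\end{equation}
Here $d\eta/dz=-2z^2\phi/(z^2-1)^2$. Thus $\eta$ decreases from $\infty$ to $0$, the maximizer is unique, and $\eta\sim2\phi(z)/z^3$ at large $z$. In particular,
\begin{equation}
\eta\asymp\kappa^{-3/2}e^{-\kappa}\qquad(\kappa\ge1).
\label{asym}
\end{equation}

\section{Limits on frequency and activity}
\label{limits}

Let $F_e\le F_i$. The inhibitory input in Eq.~(\ref{xy}) is then a sum of two independent Poisson variables, with means $g_icB_iy$ and $g_icB_i(\eta_i-\eta_e)$. The second one only raises the threshold. Hence $S-\eta_e$ is an average of functions $\psi_{\Omega'}(g_ecB_ex,\,g_icB_iy)$ with $\Omega'\ge1$, with weights independent of $x$ and $y$. Inequality (\ref{linear}) is linear in $\psi$ and survives this averaging:
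\begin{equation}
-\mathcal ES\le\kappa(\eta)\,(S+\eta-\eta_e)\qquad\text{for every }\eta>0 .
\label{ES}
\end{equation}
Take $\eta=\eta_e$ and use Eq.~(\ref{key}) with $\delta=0$. \emph{For $0<F_e\le F_i$, every periodic solution satisfies}
\begin{equation}
R<1+\kappa(\eta_e).
\label{limit1}
\end{equation}
This is the speed limit (\ref{main}).

The limit diverges as $F_e\to0$, so let us find what a fast rhythm costs. We now allow $F_e=0$. Since $\dot y\ge-y/\tau_i$ and $\tau_i>\sqrt{\tau_e\tau_i}$,
\[
y_{\max}/y_{\min}\le e^{T/\tau_i}\le e^{2\pi/\sqrt R}.
\]
If $R$ exceeds a large absolute constant $R_0$, then $y_{\max}\le2\bar y$ and $y_{\max}/y_{\min}^2\le2/\bar y$. Choose $\eta=\delta=\bar y/(8R)$. By Eq.~(\ref{ES}), condition (\ref{hyp}) holds with $K=\kappa(\delta)$, and $\epsilon\le1/R$. Equation (\ref{key}) gives $\kappa(\delta)>R-2$, and Eq.~(\ref{asym}) gives
\[
\bar y=8R\delta\le CR^{-1/2}e^{-R}.
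\]
Averaging Eq.~(\ref{xy}) over time shows that $\bar x=\bar y$, so $\bar\rho_e\le\bar y$. For $R\le R_0$ we simply use $\bar\rho_e\le1$. Thus, \emph{for $0\le F_e\le F_i$, every periodic solution satisfies}
\begin{equation}
\bar\rho_e\le CR^{-1/2}e^{-R}
\label{limit2}
\end{equation}
\emph{with an absolute constant $C$.}

On a classical random graph a very low activity also limits the feedback. Averaging Eq.~(\ref{crude}) in the same way gives condition (\ref{hyp}) with $K=cy_{\max}$ and $\delta=0$. For $R>R_0$ we obtain $R-1<2c\bar y\le CcR^{-1/2}e^{-R}$. This implies $e^R\le c$ if $R_0$ is large enough. Therefore, \emph{on a classical random graph with $0\le F_e\le F_i$ and $c\ge e^{R_0}$,}
\begin{equation}
R\le\ln c .
\label{limit3}
\end{equation}

Finally, consider a classical random graph with $0<F_i<F_e$. Since $\partial_xS\ge0$, we have $-\mathcal ES\le yg_icB_i\pi_\Omega$. No value of a Poisson variable with mean $\lambda_i$ has probability above $\lambda_i^{-1/2}$, so $\pi_\Omega\le\lambda_i^{-1/2}$. By Eq.~(\ref{box}), $\lambda_i=g_ic\rho_i\ge g_icB_i\eta_i$ and $y\le1+\eta_e$. Hence $-\mathcal ES\le(1+\eta_e)\sqrt{c/\eta_i}$, while $S\ge\eta_e$. Equation (\ref{key}) shows that \emph{in this case}
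\begin{equation}
R<1+F_e^{-1}\sqrt{c/\eta_i}.
\label{limit4}
\end{equation}

\section{Fastest stable oscillations}
\label{fastest}

We now construct stable limit cycles that match these four bounds. In this section the network is a classical random graph, $Q_e=Q_i=0$, and the threshold $\Omega\ge1$ is arbitrary but fixed. Constants may depend on $\Omega$.

We use the Hopf theorem in the following form (Sec.~3.4 of Ref.~\cite{gh}). Let $\ddot\xi=G(\xi,v;\beta)$, where $v=\dot\xi$, $G$ is smooth, and $G(0,0;\beta)=0$. Suppose that $G_v(0,0;\beta)$ has a simple zero in $\beta$, at which $G_\xi=-\omega_0^2<0$ and
\begin{equation}
\mathcal L\equiv\partial_v\Delta G+\omega_0^{-2}G_{\xi v}\,\Delta G<0,\qquad
\Delta=\partial_v^2+\omega_0^{-2}\partial_\xi^2 ,
\label{lyap}
\end{equation}
all derivatives being taken at the origin. Then a stable limit cycle exists for $\beta$ near this zero, on one side of it. As $\beta$ approaches the zero, the cycle shrinks to the origin and its angular frequency tends to $\omega_0$.

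We also need the derivatives of $\psi_\Omega$ at large means. Define
\[
\chi(M,V)=\psi_\Omega\Bigl(\frac{\sigma^2V-\sigma M}{2},\,\frac{\sigma^2V+\sigma M}{2}\Bigr).
\]
For $z\ge0$, $\sigma\ge2(1+z)^2$, and $j+j'\le3$,
\begin{equation}
\Bigl|\partial_M^j\partial_V^{j'}\bigl[\chi-H(M/\sqrt V)\bigr]\Bigr|_{M=z,\,V=1}
\le C(1+z)^C\,\frac{\phi(z)}{\sigma}.
\label{clt}
\end{equation}
To prove this, invert the generating function of $k-l$. With $w=z+1+i\theta$,
\[
\chi=\frac1{2\pi}\int_{-\pi\sigma}^{\pi\sigma}e^{VU_2-MU_1}U_0\,d\theta,\qquad
H(M/\sqrt V)=\frac1{2\pi}\int_{-\infty}^{\infty}e^{Vw^2/2-Mw}\,\frac{d\theta}{w},
\]
where
\begin{gather*}
U_0=\frac{e^{-\Omega w/\sigma}}{\sigma(1-e^{-w/\sigma})}=\frac1w+O(\sigma^{-1}),\qquad
U_1=\sigma\sinh\frac w\sigma=w+O(|w|^3\sigma^{-2}),\\
U_2=\sigma^2\Bigl(\cosh\frac w\sigma-1\Bigr)=\frac{w^2}2+O(|w|^4\sigma^{-2}).
\end{gather*}
We have $\mathrm{Re}(U_2-zU_1)=\Lambda\cos(\theta/\sigma)-\sigma^2$, where $\Lambda=\sigma^2-z^2/2+O(1)$ is independent of $\theta$ and is at least $\sigma^2/2$. So at $(M,V)=(z,1)$ both exponentials are bounded in modulus by $C\phi(z)e^{-\theta^2/\pi^2}$. Differentiation only inserts factors $-U_1,U_2$ in the first integral and $-w,w^2/2$ in the second. Subtracting the integrands, and bounding the Gaussian tail $|\theta|>\pi\sigma$, gives Eq.~(\ref{clt}).

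\subsection*{Equal noise levels}

Let $F_e=F_i=F>0$, and let $z$ and $\kappa$ correspond to $\eta=F/(1-F)$ through Eq.~(\ref{param}). For large $\sigma$, put $u_0=\eta+\chi(z,1)$ and choose the network by
\begin{equation}
g_ec=\frac{\sigma^2-z\sigma}{2(1-F)u_0},\qquad
g_ic=\frac{\sigma^2+z\sigma}{2(1-F)u_0},\qquad
\tau_e=1-\frac\beta\sigma,\qquad \tau_i=1+\frac\beta\sigma .
\label{choice}
\end{equation}
Then $x=y=u_0$ is a steady state. With $u=u_0(1+\xi)$ and $m=\xi+v$, Eq.~(\ref{second}) becomes
\begin{equation}
\Bigl(1-\frac{\beta^2}{\sigma^2}\Bigr)\ddot\xi+2v+\xi
=\frac{\chi\bigl(z+zm-\beta v,\;1+m-z\beta v/\sigma^2\bigr)-\chi(z,1)}{u_0}.
\label{finite}
\end{equation}
As $\sigma\to\infty$, $u_0$ tends to $z\phi(z)/(2\kappa)$. By Eq.~(\ref{clt}), the Taylor coefficients of Eq.~(\ref{finite}) up to third order tend to those of
\begin{equation}
\ddot\xi+2v+\xi=\frac{2\kappa}{z\phi(z)}\bigl[H(Z)-H(z)\bigr],\qquad
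Z=z\sqrt{1+m}-\frac{\beta v}{\sqrt{1+m}}.
\label{infinite}
\end{equation}
For this equation $G_\xi=-(1+\kappa)$ and $G_v=2\kappa\beta/z-\kappa-2$. The Hopf point is $\beta_0=z(\kappa+2)/(2\kappa)$, and $\omega_0^2=1+\kappa$ is precisely the bound (\ref{limit1}).

Let us check stability. At $\beta=\beta_0$ put $n=\xi-2v/\kappa$, so that $2\beta_0v/z=m-n$. Up to third order, $Z=z(1+d/2)$ with
\[
d=n+\frac{m^2}4-\frac{mn}2-\frac{m^3}4+\frac{3m^2n}8,
\]
and the right-hand side of Eq.~(\ref{infinite}) is $-\kappa[d-z^2d^2/4+z^2(z^2-1)d^3/24]$. The quadratic and cubic parts of $G$ are therefore $-\kappa G_2$ and $-\kappa G_3$, where
\begin{align*}
G_2&=\frac{m^2}4-\frac{mn}2-\frac{z^2n^2}4,\\
G_3&=-\frac{m^3}4+\frac{3-z^2}8\,m^2n+\frac{z^2}4\,mn^2+\frac{z^2(z^2-1)}{24}\,n^3 .
\end{align*}
With $\gamma=(\kappa+2)/(\kappa+1)$, differentiation gives
\begin{align*}
\Delta(m^2,\,mn,\,n^2)&=2\gamma\Bigl(1,\,-\frac1\kappa,\,\frac{\kappa+2}{\kappa^2}\Bigr),\\
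\partial_v\Delta(m^3,\,m^2n,\,mn^2,\,n^3)&=\gamma\Bigl(6,\,-\frac8\kappa,\,\frac{2(\kappa+6)}{\kappa^2},\,-\frac{12(\kappa+2)}{\kappa^3}\Bigr).
\end{align*}
Using $z^2=2\kappa+1$, we find
\[
\Delta G_2=-\frac{(\kappa+2)^2}{2\kappa^2},\qquad
\partial_\xi\partial_vG_2=\frac{2(\kappa+1)}\kappa,\qquad
\partial_v\Delta G_3=-\frac{(\kappa+2)^2(\kappa-1)}{2\kappa^2(\kappa+1)} .
\]
Substitution into Eq.~(\ref{lyap}) yields
\begin{equation}
\mathcal L=-\frac{(\kappa+2)^2(\kappa+3)}{2\kappa(\kappa+1)}<0 .
\label{negative}
\end{equation}

In Eq.~(\ref{finite}) the quantity $(1-\beta^2/\sigma^2)G_v$ is affine in $\beta$. For large $\sigma$ it has a simple zero near $\beta_0$, at which $\mathcal L$ is still negative. The Hopf theorem therefore gives stable limit cycles of the original equations at finite $c$, and their values $R=\omega^2\tau_e\tau_i$ approach $1+\kappa$. \emph{For every $F_e=F_i=F\in(0,1)$, the supremum of $R$ over the other parameters equals $1+\kappa(F/(1-F))$, even if only stable cycles are admitted.}

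The same family matches Eqs.~(\ref{limit2}) and (\ref{limit3}). Let $z\to\infty$. The coefficients of Eq.~(\ref{infinite}) up to third order are bounded by powers of $z$ for $|\beta-\beta_0|\le1$. The slope $2\kappa/z$ of $G_v$, and also $\omega_0^2$ and $|\mathcal L|$, stay bounded away from zero. Take $\sigma=z^{C_1}$. By Eq.~(\ref{clt}), the errors in the Hopf point, in $\omega_0^2\tau_e\tau_i$, and in $\mathcal L$ are $O(z^C/\sigma)$, and they vanish if the constant $C_1$ is large enough. We obtain stable cycles with
\[
R=\frac{z^2+1}2+o(1),\qquad \bar\rho_e\asymp\frac{\phi(z)}z,\qquad
\ln c=\ln\frac{\sigma^2}{(1-F)u_0}=\frac{z^2}2+O(\ln z).
\]
Since $c$ is continuous in $z$, all large values of $c$ occur. \emph{For every large $c$ there are parameters with $F_e=F_i$ and a stable limit cycle such that}
\begin{equation}
R\ge\ln c-C\ln\ln c,\qquad \bar\rho_e\asymp R^{-1/2}e^{-R}.
\label{sharp23}
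\end{equation}

\subsection*{Noisier excitatory neurons}

Fix $0<F_i<F_e$; constants may now depend on these numbers. Put $\chi_0=\chi(0,1)$, $q_a=1/[2(\eta_a+\chi_0)]$, and $q=q_i-q_e$. As $\sigma\to\infty$, $\chi_0\to1/2$ and $q$ tends to a positive limit. With $\varepsilon=\sigma^{-1/2}$, choose
\[
g_ac=\sigma^2q_a/B_a,\qquad \tau_e\tau_i=1,\qquad q_e\tau_i-q_i\tau_e=\varepsilon^2\beta .
\]
The $\tau_a$ have positive limits and depend on $\beta$ only at order $\varepsilon^2$. Set $u=\eta_e+\chi_0+\varepsilon^2\xi$ and measure time in units of $\varepsilon$. Equation (\ref{second}) takes the form $\ddot\xi=G$ with
\begin{gather*}
G=\chi(M,V)-\chi_0-\varepsilon(\tau_e+\tau_i)v-\varepsilon^2\xi,\\
M=q\xi-\varepsilon\beta v,\qquad
V=1+\varepsilon^2(q_e+q_i)\xi+\varepsilon(q_e\tau_i+q_i\tau_e)v .
\end{gather*}
By Eq.~(\ref{clt}), at $(M,V)=(0,1)$ and up to errors $O(\varepsilon^2)$, we have $-\chi_M=\chi_{MMM}=\phi(0)$ and $\chi_V=\chi_{MM}=\chi_{MMV}=0$. Hence
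\[
G_\xi=-q\phi(0)+O(\varepsilon^2),\qquad
G_v=\varepsilon\bigl[\beta\phi(0)-\tau_e-\tau_i+O(\varepsilon^2)\bigr].
\]
These estimates hold for bounded $\beta$, also after differentiation in $\beta$. So $G_v$ has a simple zero, which tends to a positive limit.

At this zero $G_{\xi v}=O(\varepsilon)$, $\Delta G=O(\varepsilon^2)$, $G_{vvv}=O(\varepsilon^3)$, and $G_{\xi\xi v}=-\varepsilon\beta q^2\phi(0)+O(\varepsilon^3)$. Thus $\mathcal L=-\varepsilon\beta q+O(\varepsilon^3)<0$. In the original time, the resulting stable cycles have $R\sim q\phi(0)\sigma$. The mean degree $c\asymp\sigma^2$ is continuous in $\sigma$. Together with Eq.~(\ref{limit4}), this shows that \emph{for fixed $0<F_i<F_e$ and large $c$,}
\begin{equation}
\sup R\asymp\sqrt c ,
\label{sharp4}
\end{equation}
\emph{and stable cycles attain this order.}

\section{Discussion}
\label{discussion}

Let us first interpret the two regimes. With a positive threshold, a proportional increase of both activities can reduce the response only slowly, as Eq.~(\ref{gauss}) shows. The restoring force therefore stays bounded, although excitation and inhibition separately become very strong. Extra noise in inhibitory neurons only raises the threshold. Extra noise in excitatory neurons acts instead as a strong external current. The network then behaves as a driven balanced network \cite{vs98}, and we recover the exponent $1/4$ known for spiking neurons \cite{dt18,ds22}.

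The bound is restrictive at realistic parameters. At $F=0.05$, the value used in the simulations of Ref.~\cite{gadm}, Eq.~(\ref{param}) gives $\kappa\approx0.83$, so $1/T<0.216\sqrt{\nu_e\nu_i}$. For $Q_e=Q_i=0$ and response times $1/\mu_{1a}$ of at least $6$ ms, the lower end of the cortical range quoted in Ref.~\cite{llmg}, the frequency stays below $38$ Hz at any connectivity. A fiftyfold reduction of the noise raises $\sqrt{1+\kappa}$ only from about $1.35$ to about $2.04$.

Inhibitory synapses are usually stronger than excitatory ones. A limit independent of the connectivity persists for any fixed rational ratio of the efficacies. Let the input be $J_ek-J_il$ with coprime positive integers $J_e,J_i$, let $\pi_n$ be its distribution, and let $\psi=\sum_{n\ge\Omega}\pi_n$. The identity $n\pi_n=J_e\lambda_e\pi_{n-J_e}-J_i\lambda_i\pi_{n+J_i}$, used for $n=\Omega,\dots,\Omega+J_e-1$, gives
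\[
-\mathcal E\psi\le\lambda_i\Bigl[\sum_{j=0}^{J_i-1}\pi_{\Omega+j}-\frac{J_i}{J_e}\sum_{j=0}^{J_e-1}\pi_{\Omega+J_i+j}\Bigr]
\le C\lambda_i\max_n|\pi_{n+1}-\pi_n|\le\frac{C\lambda_i}{\min(\lambda_e,\lambda_i)} .
\]
The last step follows by Fourier inversion, since $2-\cos J_e\theta-\cos J_i\theta\ge\theta^2/C$ on $[-\pi,\pi]$. The exponential Markov inequality also gives
\[
-\mathcal E\psi\le\lambda_i\psi\le\lambda_i\exp\bigl[\lambda_e(e^{J_e}-1)-\lambda_i(1-e^{-J_i})\bigr].
\]
The second bound is uniform when $\lambda_i/\lambda_e$ exceeds a suitable constant, and the first is uniform otherwise. So $-\mathcal E\psi\le C$. The argument leading to Eq.~(\ref{limit1}) now yields $R<1+C/\eta_e$ for $0<F_e\le F_i$, with $C$ depending only on $J_e$ and $J_i$. We do not claim that this last bound is sharp.

Our proofs use that both populations have the same response function and that there are no delays. They do not cover shot noise added to the input, as in Ref.~\cite{llmg}, or the fluctuations of small networks. The cycles of Sec.~\ref{fastest} have small amplitude, and at equal noise levels they occur near $g_i=1/2$ and $\nu_i=\nu_e$. The upper bounds require none of these features.

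\section{Conclusion}
\label{conclusion}

We have determined the shortest period of global oscillations in the rate equations of Ref.~\cite{gadm}, without delays and with equal efficacies and equal nonzero noise levels. The infimum, Eq.~(\ref{main}), depends only on the noise level and on the geometric mean of the two rates, and stable cycles approach it. As long as inhibitory neurons are at least as noisy as excitatory ones, faster rhythms require both weaker noise and much sparser excitatory activity, and on classical random graphs the frequency can grow only as $\sqrt{\ln c}$. Any fixed excess of excitatory noise changes this law to $c^{1/4}$. It remains open to find the exact limit for unequal efficacies and for networks with synaptic delays.

\end{document}
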